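# Exact Adjustable Regret for Multi-Product Trading with Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multistage regret problems can rarely be solved once the state has more than a few dimensions. This paper solves a class of them in every dimension. Divisible products are sold over $T$ periods, total sales must lie in a compact, convex, down-closed set, and prices vary arbitrarily between zero and known product-specific caps. If the products are substitutes, the minimal adjustable regret with parameter $\beta$ equals $\beta\max(0,1-1/(\beta T))^T$ times the largest possible reward, as it does for one product. An explicit policy attains this value. For polytopes the converse also holds: the formula is valid for all caps, horizons and parameters only under substitutes. When the horizon is unknown and the products are substitutes, re-solving a deterministic problem with one random forecast minimizes the worst-case expected adjustable regret, and $\beta$ only sets the optimism of that forecast. Optimal competitive ratios follow for polymatroids with a common price floor and compulsory sale, whereas product-specific floors make the regret NP-hard to compute.

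*Keywords:* robust optimization, adjustable regret, substitutes, one-way trading, competitive ratio

## 1. Introduction.

Robust optimization protects a decision against all scenarios in an uncertainty set, and the protection often costs much of the reward available in good scenarios. One remedy is to shrink the set, as in Bertsimas and Sim (2004). Another is the adjustable regret minimization (ARM) criterion of Lan (2023), which keeps the set and minimizes the worst shortfall from $\beta$ times the ex post optimal reward. Maximin reward, relative regret and absolute regret are obtained at particular values of $\beta$.

The criterion is useful only where it can be solved and where the effect of $\beta$ is understood. Even single-stage linear regret problems are NP-hard (Averbakh and Lebedev 2005), and the multistage recursion runs over entire histories. Lan (2023) obtains a closed form for one-way trading of a single product, which unifies El-Yaniv et al. (2001) and Wang et al. (2016). That work leaves a rigorous account of how $\beta$ moderates conservatism, and the choice of $\beta$, to future research. Lan (2025) proposes a heuristic for the latter.

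This paper asks how far the closed form reaches. With $n$ products, the state contains $n$ record prices and $n$ sold quantities. Prices may peak at different times, and a sale of one product may use capacity that a more valuable product needs later. These complications turn out to add no regret when the products are substitutes. For polytopes, this property is also necessary.

Related online problems have been studied mostly through competitive ratios that are tight over a class of instances. Ma and Simchi-Levi (2020) and Lin et al. (2022) treat several separate inventories. Feng and Niazadeh (2022) treat matching with finitely many batches. Patton (2025) obtains the ratio $1-1/e$ for concave objectives with diminishing returns, including budgets described by submodular norms, in a model where excess allocation can be discarded. Banerjee et al. (2026) prove exact minimax optimality of water-filling for equitable allocation with arriving polymatroids. Here sales are irrevocable, prices are uncertain, and the value is found for each given capacity set, cap vector and horizon.

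The closest multidimensional result is a maximal inequality of Kesselheim et al. (2026) for vector martingales under Lovász extension norms. It is the probabilistic counterpart of the special case of a polymatroid, equal caps and an unbounded horizon. Section 4.2 gives a sharp finite-horizon inequality for all submodular support functions and arbitrary caps, which implies theirs. The scalar case is due to Hill and Kertz (1983).

Four contributions are made, all for linear revenue and known price caps. (1) Under substitutes, the ARM problem is solved in closed form for every $n$, $T$ and $\beta>0$. This yields optimal competitive ratios for polymatroids with a common floor and compulsory sale. (2) Under the same assumption, $\beta$ is shown to be the optimism of a forecast in an optimal horizon-free policy, and an optimal $\beta$ is identified from the mean ex post reward. (3) The limits of the closed form are established. It fails for some caps and parameters on every polytope without substitutes, and product-specific floors make the problem NP-hard even for polymatroids. (4) For intersections of sets with substitutes, which include all packing polytopes, one convex program per period gives an explicit regret bound.

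Section 2 formulates the problem, and Section 3 proves the inequalities on which the solution rests. Section 4 gives the solution and its consequences. Section 5 examines what happens when the assumptions are dropped, and Section 6 concludes.

## 2. Formulation.

Let $N=\{1,\dots,n\}$ be the set of products. Vector inequalities, the maximum $\vee$ and the minimum $\wedge$ are componentwise, and $c>0$ means that all entries are positive. For $I\subseteq N$, the vector $c_I$ agrees with $c$ on $I$ and is zero elsewhere.

A *capacity set* is a compact convex set $P\subset\mathbb R^n_+$ that contains a nonzero point and is down-closed: $0\le x'\le x\in P$ implies $x'\in P$. Its support function
$$\sigma(c)=\max_{x\in P}c\cdot x,\qquad c\ge0,$$
is convex, nondecreasing and positively homogeneous. By separation and down-closedness,
$$P=\{x\ge0:\ c\cdot x\le\sigma(c)\text{ for all }c>0\}.\tag{1}$$

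A cap vector $M>0$ is given. In period $t=1,\dots,T$, a price vector $p_t\in[0,M]$ is revealed, and the seller then chooses sales $x_t\ge0$. Total sales must satisfy $\sum_t x_t\in P$. Prices can be read as margins over unit costs or salvage values, so unused capacity earns zero.

A nonanticipative policy $\pi$ earns $r^\pi(p)=\sum_t p_t\cdot x_t$. In hindsight each product is sold at its highest price, so the ex post optimal reward is $r^*(p)=\sigma(\hat p)$, where $\hat p=p_1\vee\dots\vee p_T$. For $\beta>0$, the *regret* of $\pi$ on $p$ is $\beta r^*(p)-r^\pi(p)$, and the ARM value is
$$D_T(\beta)=\inf_\pi\sup_p\ \{\beta r^*(p)-r^\pi(p)\}.\tag{2}$$

Randomized policies are judged by their expected reward on paths fixed in advance. They cannot improve (2), since their expected sales form a feasible deterministic policy. Ties in all policies below are broken measurably.

**Definition 1 (Substitutes).** *A capacity set has substitutes if $\sigma$ is submodular:*
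$$\sigma(c\vee c')+\sigma(c\wedge c')\le\sigma(c)+\sigma(c')\qquad\text{for all }c,c'\ge0.$$

This is the usual economic condition that a higher price for one product does not raise the supply of another (see Ausubel and Milgrom 2002). Norms of this kind are the submodular norms of Patton et al. (2023). The class is closed under Minkowski sums and changes of units, and it contains the following sets.

- Every polymatroid $\{x\ge0:\sum_{i\in I}x_i\le f(I)\text{ for all }I\}$, where $f$ is monotone and submodular with $f(\emptyset)=0$. Examples are nested quotas, matroids, and deliveries from one source through a capacitated network.
- Flexible production, where plant $l$ has capacity $b_l$ and turns a unit of it into $\gamma_{li}$ units of product $i$. Here $\sigma(c)=\sum_l b_l\max_i\gamma_{li}c_i$.
- The nonnegative part of any $\ell_q$ ball, $1\le q\le\infty$.

The following abbreviations are used throughout:
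$$S=\sigma(M),\qquad \rho=\max\Big(0,\,1-\frac1{\beta T}\Big),\qquad \tau=\rho^T,\qquad \kappa=\kappa_T(\beta)=\beta\tau .$$

## 3. Properties.

### 3.1. A Lower Bound.

The rise-and-crash paths of the scalar theory (Hill and Kertz 1983, El-Yaniv et al. 2001) give a lower bound for any capacity set. For $\beta T>1$ and $k=1,\dots,T$, let *ramp $k$* be the path with $p_t=\rho^{T-t}M$ for $t\le k$ and $p_t=0$ for $t>k$.

**Lemma 1.** *Every capacity set satisfies $D_T(\beta)\ge\kappa S$. If $\beta T>1$ and a policy has regret at most $\kappa S$ on every ramp, then its regret equals $\kappa S$ on every ramp, and its sales on ramp $T$ satisfy $M\cdot x_t=S/T$ for all $t$.*

Proof: If $\beta T\le1$, then $\kappa=0$ and the zero path suffices. Otherwise, draw ramp $k<T$ with probability $(1-\rho)\rho^{k-1}$ and ramp $T$ with probability $\rho^{T-1}$. The probability that $k\ge t$ is $\rho^{t-1}$. Let $x_t$ be the sales on ramp $T$. Nonanticipativity and $T(1-\rho)=1/\beta$ give
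$$\mathbb E\,r^*=\rho^{T-1}\Big(\rho+\frac1\beta\Big)S,\qquad \mathbb E\,r^\pi=\rho^{T-1}M\cdot\sum_t x_t\le\rho^{T-1}S.\tag{3}$$
Thus the expected regret is at least $\beta\rho^TS$.

All ramps have positive probability, so if no regret exceeds $\kappa S$, all are equal to it. This reads $\sum_{t\le k}\rho^{T-t}M\cdot x_t=\beta(\rho^{T-k}-\rho^T)S$ for every $k$. Taking differences gives $M\cdot x_t=\beta(1-\rho)S=S/T$. ∎

### 3.2. Reward and Capacity.

For one product, it suffices to earn $\beta$ times each increase of the benchmark above a reserve level. This is the threat-based principle of El-Yaniv et al. (2001), developed further by Lin et al. (2019). With several products, the difficulty is to divide the required revenue among them so that total sales remain in $P$ on every path.

The division is made by a convex potential. For $a\ge0$ and $z,p\in\mathbb R^n$, let
$$h_a(z)=\sigma(a\vee z),\qquad \Psi_a(p)=\int_0^1\frac{h_a(sp)-\sigma(a)}{s}\,ds.\tag{4}$$
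The function $h_a$ is convex, nondecreasing and Lipschitz, with $h_a(0)=\sigma(a)$. Hence $\Psi_a$ is finite, convex and nondecreasing. Potentials that average over rescalings are also used, on the quantity side, by Filmus and Ward (2014) and Patton (2025).

**Lemma 2.** *For any capacity set, any $a,p\ge0$ and any subgradient $g\in\partial\Psi_a(p)$,*
$$g\in P\qquad\text{and}\qquad p\cdot g=\sigma(a\vee p)-\sigma(a).$$

Proof: Monotonicity gives $g\ge0$. Fix $c>0$, and let $\gamma(s)=h_a'(sp;c)$ be the directional derivative. Since $a\vee(z+\varepsilon c)\le(a\vee z)+\varepsilon c$, the difference quotients defining $\gamma$ lie in $[0,\sigma(c)]$. Dominated convergence gives
$$c\cdot g\le\Psi_a'(p;c)=\int_0^1\gamma(s)\,ds,\qquad 0\le\gamma(s)\le\sigma(c).\tag{5}$$
Thus $g\in P$ by (1).

Next, $\Psi_a(up)=\int_0^u[h_a(sp)-\sigma(a)]\,ds/s$ for $u>0$. This function of $u$ is differentiable at $u=1$ with derivative $h_a(p)-\sigma(a)$. As $p\cdot g$ is a subgradient of it at that point, the two are equal. ∎

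The use of capacity is measured by a second integral, one for each direction $c>0$ in (1). For $0<a\le b$, define
$$\Xi_c(a,b)=\int_0^\infty\frac{\sigma(b\wedge uc)-\sigma(a\wedge uc)}{u^2}\,du.$$
The numerator is nonnegative and bounded, and it vanishes for small $u$. Hence $\Xi_c$ is finite and nonnegative, and $\Xi_c(a,b)+\Xi_c(b,b')=\Xi_c(a,b')$ for $a\le b\le b'$.

**Lemma 3.** *For any capacity set, $c>0$ and $0<\theta\le1$,*
$$\Xi_c(\theta M,M)=\sigma(c)\ln(1/\theta).$$

Proof: Choose $\varepsilon>0$ with $\varepsilon c\le\theta M$, so that the integrand vanishes for $u\le\varepsilon$. Homogeneity and a change of variable give
$$\int_\varepsilon^\infty\frac{\sigma(\theta M\wedge uc)}{u^2}\,du=\int_{\varepsilon/\theta}^\infty\frac{\sigma(M\wedge uc)}{u^2}\,du.$$
Therefore $\Xi_c(\theta M,M)=\int_\varepsilon^{\varepsilon/\theta}\sigma(M\wedge uc)\,du/u^2$. On this interval $M\wedge uc=uc$, and the result follows. ∎

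The next lemma is the main step. It is the only place where the proof of the closed form uses substitutes.

**Lemma 4.** *Let $P$ have substitutes, and let $a>0$, $p\ge0$, $c>0$ and $g\in\partial\Psi_a(p)$. For every $\eta\in(0,1)$,*
$$c\cdot g\le\eta\,\Xi_c(a,a\vee p)+(1-\eta+\eta\ln\eta)\,\sigma(c).\tag{6}$$

Proof: With $\gamma$ as in (5), it is first shown that
$$\int_0^1\frac{\gamma(s)}s\,ds\le\Xi_c(a,a\vee p).\tag{7}$$
Fix $s\in(0,1)$ and choose $w\in\partial h_a(sp)$ with $c\cdot w=\gamma(s)$. Then $w\ge0$. If $p_i=0$, then $w_i=0$, because $a_i>0$ makes $h_a$ locally independent of coordinate $i$.

For $u>0$, let $F_u(s)=\sigma((a\vee sp)\wedge uc)$ and $J=\{i:sp_i<uc_i\}$. Take $\varepsilon>0$ so small that $(s+\varepsilon)p_i\le uc_i$ on $J$, and set
$$z=a\vee sp,\qquad z'=a\vee(sp+\varepsilon p_J).$$
Then $z'\ge z$, and $z_i'\le uc_i$ wherever $z_i'\ne z_i$. Consequently
$$(z'\wedge uc)\vee z=z',\qquad (z'\wedge uc)\wedge z=z\wedge uc.$$
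It follows that
$$
\begin{aligned}
F_u(s+\varepsilon)-F_u(s)&\ge\sigma(z'\wedge uc)-\sigma(z\wedge uc)\\
&\ge\sigma(z')-\sigma(z)\\
&\ge\varepsilon\sum_{i\in J}p_iw_i,
\end{aligned}
$$
where the three steps use monotonicity, submodularity and the subgradient inequality for $h_a$, respectively.

Now let $G(s)=\Xi_c(a,a\vee sp)$, which is nondecreasing with $G(0)=0$. By Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\frac{G(s+\varepsilon)-G(s)}\varepsilon\ \ge\sum_{i:\,p_i>0}p_iw_i\int_{sp_i/c_i}^\infty\frac{du}{u^2}=\frac{c\cdot w}s=\frac{\gamma(s)}s.$$
The increase of a nondecreasing function is at least the integral of its almost everywhere derivative. This proves (7).

Finally, $1\le\eta/s+\max(0,1-\eta/s)$ for all $s>0$. Multiply by $\gamma(s)$ and use (5) to get
$$c\cdot g\le\eta\int_0^1\frac{\gamma(s)}s\,ds+\sigma(c)\int_\eta^1\Big(1-\frac\eta s\Big)ds.$$
Together with (7), this is (6). ∎

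## 4. Analytic Solution.

**Theorem 1.** *Let $P$ have substitutes. For all $M>0$, $T\ge1$ and $\beta>0$,*
$$D_T(\beta)=\beta\max\Big(0,\,1-\frac1{\beta T}\Big)^{T}\sigma(M).\tag{8}$$
*An optimal policy starts from $a_0=\tau M$ and sets*
$$x_t=\beta g_t,\qquad g_t\in\partial\Psi_{a_{t-1}}(p_t),\qquad a_t=a_{t-1}\vee p_t,\tag{9}$$
*with any choice of subgradients. On every path its reward is $\beta[\sigma(\hat p\vee\tau M)-\tau S]$.*

Proof: By Lemma 2, the reward telescopes to $\beta[\sigma(a_T)-\sigma(a_0)]$. This is the stated expression, and it is at least $\beta r^*(p)-\kappa S$. In view of Lemma 1, only feasibility remains.

If $\beta T\le1$, then $\sum_t\beta g_t\in P$, because $P$ is convex and contains $0$ and each $g_t$.

If $\beta T>1$, fix $c>0$ and sum (6) over the periods with $\eta=\rho$. Since $a_T\le M$, Lemma 3 gives
$$
\begin{aligned}
c\cdot\sum_t g_t&\le\rho\,\Xi_c(\tau M,M)+T(1-\rho+\rho\ln\rho)\,\sigma(c)\\
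&=T(1-\rho)\,\sigma(c)=\sigma(c)/\beta .
\end{aligned}
$$
Hence $\sum_t x_t\in P$ by (1). ∎

In particular, the minimax absolute regret is $(1-1/T)^T\sigma(M)$. The number of products, the shape of $P$ and the spread of the caps enter only through $\sigma(M)$.

The policy needs only solutions of the deterministic problem. Let $y(s)$ maximize $(a\vee sp)\cdot y$ over $P$. Setting to zero its entries with $sp_i\le a_i$ gives a subgradient of $h_a$ at $sp$. Integrating the subgradient inequality shows that
$$g_i=\int_0^1\mathbf 1\{sp_i>a_i\}\,y_i(s)\,ds$$
defines a subgradient of $\Psi_a$ at $p$. For a polymatroid, the greedy solution $y(s)$ and the indicators change only at the points $s=a_i/p_j$. Each period then takes $O(n^2)$ runs of the greedy algorithm.

### 4.1. Competitive Ratio.

Lan (2023) obtains competitive ratios as roots of the ARM value. The same route is now available in any dimension. A *base* of a polymatroid is a point of it with total quantity $f(N)$.

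**Corollary 1.** *Let $P$ be a polymatroid with $B=f(N)>0$. Suppose that the price of product $i$ lies in $[m,M_i]$, where $0<m<M_i$, and that total sales must form a base. With $\bar M=\sigma(M)/B$, the ARM value is*
$$B\big[\kappa_T(\beta)(\bar M-m)-(1-\beta)m\big].\tag{10}$$
*The optimal competitive ratio $\max_\pi\inf_p r^\pi(p)/r^*(p)$ is the unique root of (10).*

Proof: Both the reward and the benchmark equal $mB$ plus their counterparts at the margins $p_t-m\mathbf 1$. Any point of $P$ can be completed to a base in period $T$ at nonnegative margins. Theorem 1 therefore applies to the margins, and $\sigma(M-m\mathbf 1)=\sigma(M)-mB$ gives (10).

The expression is continuous and strictly increasing in $\beta$. It is negative near $0$ and nonnegative at $1$. A policy has ratio at least $\beta$ exactly when its regret is never positive, so the root is the optimal ratio. ∎

Expression (10) is $B$ times the single-product formula of Lan (2023) for the range $[m,\bar M]$. Thus the optimal ratio depends on the *average* cap over the most valuable base, which can be far below the largest cap.

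### 4.2. Control of Conservatism.

The first result identifies the belief about the market for which a given $\beta$ is the right choice.

**Corollary 2.** *Let $P$ have substitutes and $T\ge2$. As $\beta$ runs over $(1/T,\infty)$, the quantity*
$$\mu(\beta)=\rho^{T-1}\big(T-(T-1)\rho\big)$$
*increases strictly from $0$ to $1$. Policy (9) maximizes the worst-case expected reward over all distributions of paths with $\mathbb E\,r^*\ge\mu(\beta)S$. The optimal value is $\rho^{T-1}S$.*

Proof: The derivative of $\mu$ in $\rho$ is $T(T-1)\rho^{T-2}(1-\rho)>0$. Under any admissible distribution, policy (9) earns at least $\beta\mu S-\kappa S=\rho^{T-1}S$ in expectation. By (3), the distribution in Lemma 1 is admissible, and no policy earns more under it. ∎

Since $\mu=\kappa_T'$, this choice of $\beta$ maximizes the guarantee $\beta v-\kappa_T(\beta)S$ at $v=\mu S$. It thus gives an exact justification, in this model, for the heuristic of Lan (2025) of maximizing the guarantee at a representative scenario.

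Theorem 1 also gives a maximal inequality. If $p_1,\dots,p_T$ is a martingale in $[0,M]$, every policy has expected reward $\mathbb E[p_T\cdot\sum_t x_t]\le\mathbb E\,\sigma(p_T)$. Under substitutes, the reward formula of Theorem 1 then yields, for every $\tau\in(0,1)$,
$$\mathbb E\,\sigma(\hat p\vee\tau M)-\tau\sigma(M)\le T\big(1-\tau^{1/T}\big)\,\mathbb E\,\sigma(p_T).$$
The random ramp of Lemma 1 is a martingale that attains equality. For a polymatroid and $M=\mathbf 1$, the left side equals $\mathbb E\,\sigma((\hat p-\tau\mathbf 1)\vee0)$, and the constant is below $\ln(1/\tau)$. This recovers the inequality of Kesselheim et al. (2026) for Lovász extension norms.

The second result concerns individual decisions. For $\theta\in(0,1]$, *re-solving with forecast $\theta M$* is the following policy. With cumulative sales $y_{t-1}$, where $y_0=0$, solve
$$\max\{p_t\cdot x+\theta M\cdot z:\ x,z\ge0,\ y_{t-1}+x+z\in P\},\tag{11}$$
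and sell the part $x$. The part $z$ is held for a future in which prices are expected to be $\theta M$. Randomizing $\theta$ combines the random reservation price of El-Yaniv et al. (2001) with opportunity-cost thresholds like those of Kleinberg and Weinberg (2012).

For $y\in P$ and $c\ge0$, the value of the remaining capacity is
$$\sigma_y(c)=\max\{c\cdot z:z\ge0,\ y+z\in P\}=\inf_{\lambda\ge c}\{\sigma(\lambda)-\lambda\cdot y\}.\tag{12}$$
The second equality is the minimax theorem for $\lambda\cdot(x-y)$, with $x$ in the compact set $P$ and $\lambda\ge c$.

**Lemma 5.** *Let $P$ have substitutes. For $y\le y'$ in $P$ and $c,c'\ge0$,*
$$\sigma_{y'}(c\vee c')-\sigma_{y'}(c')\le\sigma_y(c)-\sigma_y(c\wedge c').$$

Proof: This is the lattice argument of Topkis (1978). Take $\lambda\ge c$ and $\lambda'\ge c'$, and use $\lambda\vee\lambda'$ and $\lambda\wedge\lambda'$ in (12). As $y\le y'$,
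$$(\lambda\vee\lambda')\cdot y'+(\lambda\wedge\lambda')\cdot y\ge\lambda'\cdot y'+\lambda\cdot y.$$
Submodularity then gives
$$\sigma_{y'}(c\vee c')+\sigma_y(c\wedge c')\le[\sigma(\lambda)-\lambda\cdot y]+[\sigma(\lambda')-\lambda'\cdot y'].$$
Take the infimum over $\lambda$ and $\lambda'$. ∎

**Theorem 2.** *Let $P$ have substitutes. Draw $U$ once, uniformly from $(0,1)$, and re-solve with forecast $e^{-U/\beta}M$.*

*(i) On every path of every length, the expected regret is at most $\beta e^{-1/\beta}S$. No policy that is not told the horizon has a smaller guarantee.*

*(ii) For fixed $U$, $y_{t-1}$ and $p_t$, a larger $\beta$ weakly lowers the current revenue $p_t\cdot x_t$ and weakly raises the reserved value $\sigma_{y_t}(M)$.*

*(iii) If $P$ is a polymatroid with integer $f$, all sales can be taken integral.*

Proof: (i) Fix $\theta$, and write $b=\theta M$ and $\phi(\theta')=\sigma(\hat p\vee\theta'M)$. Comparison with $x=0$ in (11) gives $p_t\cdot x_t+\sigma_{y_t}(b)\ge\sigma_{y_{t-1}}(b)$. The total reward is therefore at least $\theta[S-\sigma_{y_T}(M)]$.

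Optimality in (11) also gives $\sigma_{y_t}(p_t\vee b)=\sigma_{y_t}(b)$. Otherwise, a maximizer on the left could be split between further current sales and the reserve, which would improve the objective. For any $c'\ge b$, Lemma 5 with $y=y_t$, $y'=y_T$ and $c=p_t\vee b$ now yields $\sigma_{y_T}(p_t\vee c')=\sigma_{y_T}(c')$. Applying this for each $t$ in turn gives
$$\sigma_{y_T}(\hat p\vee\theta'M)=\theta'\sigma_{y_T}(M)\qquad\text{for all }\theta'\ge\theta .$$
Use Lemma 5 once more, with $y=0$, $y'=y_T$, $c=\hat p\vee\theta'M$ and $c'=\hat p\vee\theta M$. It gives $(\theta'-\theta)\sigma_{y_T}(M)\le\phi(\theta')-\phi(\theta)$. Hence the reward is at least $\theta[S-\phi'_+(\theta)]$, where $\phi'_+$ is the right derivative of the convex function $\phi$.

The variable $\theta=e^{-U/\beta}$ has density $\beta/\theta$ on $[\theta_0,1]$, with $\theta_0=e^{-1/\beta}$. Since $\phi(1)=S$, the expected reward is at least
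$$\beta\int_{\theta_0}^1[S-\phi'_+(\theta)]\,d\theta=\beta[\phi(\theta_0)-\theta_0S]\ge\beta r^*(p)-\beta e^{-1/\beta}S.$$
Conversely, a guarantee that holds for all horizons is at least $\lim_{T\to\infty}\kappa_T(\beta)S=\beta e^{-1/\beta}S$, by Lemma 1.

(ii) Problem (11) maximizes $R+\theta V$, where $R=p_t\cdot x$ and $V=\sigma_{y_{t-1}+x}(M)$. Let $(R,V)$ and $(R',V')$ be optimal for $\theta<\theta'$. Adding the two optimality inequalities gives $V'\ge V$, and then $R-R'\ge\theta(V'-V)\ge0$. Finally, $e^{-U/\beta}$ increases strictly with $\beta$.

(iii) If $y_{t-1}$ is integral, the remaining capacity is an integral polymatroid. It has an integral maximizer for the weights $p_t\vee b$. Assign coordinate $i$ of this maximizer to $x$ if $p_{t,i}>b_i$, and to $z$ otherwise. This solves (11). ∎

Part (ii) is a multi-product counterpart of Corollary 3 in Lan (2023). In this class, with an unknown horizon, ARM amounts to deterministic planning under a random forecast, which rises from the worst prices to the best as $\beta$ goes from $0$ to $\infty$.

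## 5. Tractability.

### 5.1. Necessity of Substitutes.

The converse of Theorem 1 starts from an edge of $P$ along which two products increase together. The link between edge directions and submodularity is known from the theory of polybasic polyhedra (Fujishige et al. 2004). The form needed here has a short proof.

**Lemma 6.** *If a capacity set $P$ is a polytope without substitutes, there is $M>0$ whose maximizers over $P$ form an edge $[v,v+d]$, where $d$ has at least two positive entries.*

Proof: Suppose not, and fix $i\ne j$. Almost every line parallel to the $j$th axis avoids the normal cones of $P$ of dimension at most $n-2$, and meets those of dimension $n-1$ only transversally. Move along such a line within the positive orthant, with $c_j$ increasing. The optimal vertex changes only along edges $d$ with $d_j>0$, and so $d_i\le0$ by the supposition.

Thus $\partial\sigma/\partial c_i$ is nonincreasing in $c_j$ on almost every such line. Integration in $c_i$ and continuity show that $\sigma$ has decreasing differences in each pair of coordinates. This implies submodularity on $\mathbb R^n_+$ (Topkis 1978), a contradiction. ∎

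**Theorem 3.** *Let the capacity set $P$ be a polytope without substitutes. There are $M>0$ and $K$ such that $D_T(\beta)>\kappa_T(\beta)\sigma(M)$ whenever $T\ge4$ and $\beta T\ge K$. Hence a polytope satisfies (8) for all $M$, $T$ and $\beta$ if and only if it has substitutes.*

Proof: Take $M$, $v$ and $d$ from Lemma 6, labeled so that $d_1,d_2>0$. The linear function $\ell(x)=x_1/d_1-x_2/d_2$ is constant on the optimal edge. There is therefore a constant $H\ge0$ with
$$|\ell(x)-\ell(v)|\le H(S-M\cdot x)\qquad\text{for all }x\in P.\tag{13}$$
Indeed, a large $H$ works at each of the finitely many vertices, and the inequality extends by convexity.

Let $T\ge4$ and $\beta T>1$. Consider the path that follows ramp $T$ for $T-3$ periods and then offers the price vectors
$$M_{\{1\}},\qquad M_{N\setminus\{1,2\}},\qquad M_{\{2\}}.$$
Include its two variants in which the last one or two offers are replaced by zero. Include also the three paths obtained by exchanging products 1 and 2, and all the ramps. On this finite family, minimizing the worst regret is a linear program, so the minimum is attained. It suffices to rule out a policy with regret at most $\kappa S$ on the whole family.

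Suppose such a policy exists, and let $y$ be its cumulative sales after $T-3$ periods on ramp $T$. By Lemma 1, $M\cdot y=S-3S/T$, and the reward so far is $\beta\rho^3S-\kappa S$. Put
$$\varepsilon=\beta(1-\rho^3),\qquad \xi=\frac3{1+\rho+\rho^2}-1,\qquad\text{so that}\quad \frac3T=\varepsilon(1+\xi).$$

On the first path, let $z_i$ be the amount of product $i$ sold in the final period in which it has a positive price. Then $y+z\in P$, so $M\cdot z\le\varepsilon(1+\xi)S$. Once the products in a set $I$ have been offered at their caps, the record prices are $\rho^3M+(1-\rho^3)M_I$. Since all later prices may be zero, the regret bound forces
$$M_I\cdot z\ge\beta\big[\sigma(\rho^3M+(1-\rho^3)M_I)-\rho^3S\big]\ge\varepsilon\,M_I\cdot x\qquad\text{for all }x\in[v,v+d].$$
Use this with $I=\{1\}$ and $x=v+d$, with $I=N\setminus\{2\}$ and $x=v$, and with $I=N$. Together with the upper bound on $M\cdot z$, these give
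$$z_1\ge\varepsilon(v_1+d_1),\qquad z_2\le\varepsilon v_2+\frac{\varepsilon\xi S}{M_2},\qquad S-M\cdot(y+z)\le\varepsilon\xi S.$$

The sales $z'$ on the exchanged path satisfy the same bounds with 1 and 2 interchanged. Therefore
$$\ell(z)-\ell(z')\ge\varepsilon\Big(2-\frac{\xi S}{M_1d_1}-\frac{\xi S}{M_2d_2}\Big).$$
On the other hand, (13) applied to $y+z$ and $y+z'$ gives $\ell(z)-\ell(z')\le2H\varepsilon\xi S$. These inequalities are incompatible for small $\xi$. As $\xi$ depends only on $\beta T$ and tends to $0$ as $\beta T\to\infty$, the first claim follows. The second follows from it and Theorem 1. ∎

### 5.2. Price Floors.

Corollary 1 allows unequal caps but requires a common floor. Unequal guaranteed floors make the value of unsold capacity nonlinear, and this changes the complexity of the problem.

**Theorem 4.** *Let the price box in (2) be $[m,M]$, with a vector $0\le m\le M$ as part of the input. Computing $D_2(3/4)$ within an additive error of $1/100$ is NP-hard, even if $P$ is a polymatroid given as a Minkowski sum of simplices.*

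Proof: Take a graph $(V,\mathcal E)$ with $k$ vertices, none of them isolated, and with minimum vertex cover size $k^*$. Each vertex is a product with prices in $[0,1]$. An extra product $0$ has the fixed price $1/2$. With $W=96k$, let $P$ be the sum of simplices whose support function is
$$\sigma(c)=W\sum_{ij\in\mathcal E}\max(c_i,c_j)+\sum_{i\in V}\max(c_i,c_0).$$
Put $D^*=W|\mathcal E|/12-k/8-k^*/24$. It will be shown that
$$D^*\le D_2(3/4)\le D^*+\frac{k}{192W}.$$
The stated accuracy then determines $k^*$, which is NP-hard to compute.

For the lower bound, let $C$ be a minimum cover. On $V$, take first prices $p=\frac13\mathbf 1_C$. Take second prices $q=\mathbf 1_C$ with probability $1/3$, and $q=0$ otherwise. Since $\mathbb Eq=p$, every policy earns at most $\mathbb E\,\sigma(q)$ in expectation. In $\mathbb E[\frac34\sigma(p\vee q)-\sigma(q)]$, each edge contributes $W/12$, each vertex of $C$ contributes $-1/6$, and each other vertex contributes $-1/8$. The total is $D^*$.

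For the upper bound, let any first prices $p$ be given. For each edge, choose an endpoint $i$ of highest price $\alpha=p_i$, and sell $W\nu$ of it, where $\nu=(1+3\alpha)/4$. The chosen endpoints form a cover $C$. Sell a further $1/8$ of each vertex in $C$. The resulting vector $x$ lies in $P$. In the second period, sell optimally at the revealed prices $q$.

In (12), $\lambda$ may be truncated at $1$, because here $\sigma(\lambda)=\sigma(\lambda\wedge\mathbf 1)+\sigma((\lambda-\mathbf 1)\vee0)$. So the regret is
$$\sup_{q\le\lambda\le\mathbf 1}\ \big\{\tfrac34\sigma(p\vee q)-\sigma(\lambda)+(\lambda-p)\cdot x\big\}.$$
Split this expression into edge terms and vertex terms, following the definitions of $\sigma$ and $x$. For an edge $ij$ with chosen endpoint $i$, let $\Lambda=\max(\lambda_i,\lambda_j)$. Its term is at most $W[\frac34\max(\alpha,\Lambda)-\Lambda+\nu(\lambda_i-\alpha)]$, which equals
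$$W\Big[\tfrac1{12}-\tfrac34\big(\alpha-\tfrac13\big)^2-\nu(\Lambda-\lambda_i)-\tfrac34\min\{(1-\alpha)\Lambda,\ \alpha(1-\Lambda)\}\Big].\tag{14}$$
Each vertex term is at most $1$. If some edge has $|\alpha-\frac13|>\frac16$, the total is at most $W|\mathcal E|/12-W/48+k<D^*$.

Otherwise every $\alpha$ lies in $[\frac16,\frac12]$, and every $p_i$ is at most $\frac12$. Let $\omega(s)=\min(s,1-s)$, which is 1-Lipschitz. The last two subtracted quantities in the bracket of (14) sum to at least $\omega(\lambda_i)/8$. The term of a vertex outside $C$ is at most $-\frac18$. The term of a vertex $i\in C$ is at most
$$-\tfrac14\max\big(\tfrac12,\lambda_i\big)+\tfrac18(\lambda_i-p_i)=-\tfrac18-\tfrac18p_i+\tfrac18\omega(\lambda_i).$$
Pair each $i\in C$ with one edge that chose it, and note that these edges are distinct. The two terms of a pair sum to at most
$$\frac W{12}-\frac18-\frac{p_i}8-\frac{3W}4\Big(p_i-\frac13\Big)^2\le\frac W{12}-\frac16+\frac1{192W}.$$
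Every other edge term is at most $W/12$. Since $|C|\ge k^*$, the upper bound follows. ∎

### 5.3. Networks.

Products that use several resources are generally not substitutes. Policy (9) still applies after each price is split among the resources, in the manner of fare proration in revenue management (Talluri and van Ryzin 2004).

Let $N_1,\dots,N_L$ cover $N$. Let $P_l\subset\mathbb R_+^{N_l}$ be a capacity set with substitutes and support function $\sigma_l$. Write $x|_l$ for the restriction of $x$ to $N_l$.

**Theorem 5.** *For the capacity set $P=\{x\ge0:x|_l\in P_l\text{ for all }l\}$,*
$$\kappa_T(\beta)\,\sigma(M)\le D_T(\beta)\le\kappa_T(\beta)\sum_l\sigma_l(M|_l).$$
*The upper bound is guaranteed by a policy that solves one convex program per period.*

Proof: The lower bound is Lemma 1. For the upper bound, keep a vector $a^l$ for each $l$, initially $\tau M|_l$, and let $\Psi^l$ be the potential (4) of $P_l$. In period $t$, solve
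$$\min\Big\{\sum_l\Psi^l_{a^l}(\lambda^l):\ \lambda^l\ge0,\ \sum_{l:\,i\in N_l}\lambda^l_i=p_{t,i}\text{ for all }i\Big\}.$$
The objective is finite and convex, and the feasible set is a nonempty polytope. The optimality conditions provide $g^l\in\partial\Psi^l_{a^l}(\lambda^l)$ such that $g_i^l=\min_{l':\,i\in N_{l'}}g_i^{l'}$ whenever $\lambda_i^l>0$. Sell $\beta$ times this minimum of product $i$, and replace $a^l$ by $a^l\vee\lambda^l$.

Each $l$ runs policy (9) on prices $\lambda^l\in[0,M|_l]$, and $x_t|_l\le\beta g^l$. The sales are thus feasible by Theorem 1. Moreover $p_t\cdot x_t=\beta\sum_l\lambda^l\cdot g^l$, so the total reward is $\beta\sum_l[\sigma_l(a^l)-\tau\sigma_l(M|_l)]$ at the final vectors $a^l$. Finally, $\hat p_i\le\sum_{l:\,i\in N_l}a_i^l$ implies $\sigma(\hat p)\le\sum_l\sigma_l(a^l)$, which gives the bound. ∎

Every packing polytope $\{x\ge0:Ax\le b\}$ with $A\ge0$ and $b>0$ has this form, with $\sigma_l(M|_l)=b_l\max_{i:\,A_{li}>0}M_i/A_{li}$. The two bounds can coincide without substitutes. They do so when $A$ is a zero-one matrix and each resource has a product that uses it alone and has the highest cap among its users.

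## 6. Conclusion.

The single-product ARM formula holds for any number of substitute products, and for polytopes its validity at all caps, horizons and parameters characterizes substitutes. The optimal policy requires only solutions of the deterministic problem. Within this class the control parameter has two exact meanings. It corresponds to a mean level of the ex post reward, and it sets the optimism of the forecast in an optimal horizon-free policy.

These conclusions about $\beta$ are not claimed for arbitrary robust problems. The necessity of substitutes is proved only for polytopes, and integral sales are obtained only for the horizon-free guarantee. Further work could close the gap in Theorem 5 for general networks, or approximate the problem with product-specific floors.
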